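\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}
\newcommand{\Sp}{\mathbb{S}^2}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}

\title{The Sharp Truncation Degree in Group Sparse Inpainting\\ of Random Fields on the Sphere}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li and Chen reduced their infinite-dimensional group sparse inpainting model on the sphere to a problem over spherical polynomials of some finite degree. We determine how large this degree has to be. Suppose that the observed region satisfies a cone condition, and that some feasible point has weighted quasi-norm at most $R$ times its slack in the constraint. We prove that the largest possible degree of a global minimizer is $(\kappa+o(1))\log R$. The constant $\kappa$ is the maximal boundary slope of the relative extremal function of the observed region in a complex neighborhood of the sphere. For Gaussian isotropic fields whose spectrum decays at the rate set by the weights, the same law holds almost surely, with $R$ replaced by the inverse noise level. We show that $\kappa$ takes its largest possible value exactly when the closure of the observed region contains a great circle, and we bound it from both sides in the remaining cases. As a consequence, we obtain quantitative approximation errors for the inpainted random field.\\
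{\bf Keywords}: group sparse optimization; finite-dimensional reduction; extremal function; random field.
\end{abstract}

\section{Introduction}

Consider a real square-integrable isotropic random field $T$ on the unit sphere $\Sp\subset\mathbb{R}^3$, defined on a probability space $(\Omega,\mathcal{F},\mathbb{P})$. Write $\|\cdot\|$ for the norm of $L_2(\Sp)$ with respect to surface measure, and $\cH_l$ for the span of the orthonormal spherical harmonics $Y_{l,m}$, $|m|\le l$. Every $f\in L_2(\Sp)$ is an orthogonal sum
\begin{equation}\label{expansion}
f=\sum_{l=0}^\infty f_l,\qquad f_l=\sum_{m=-l}^l\alpha_{l,m}Y_{l,m}\in\cH_l .
\end{equation}
We call $f_l$ the $l$th group of $f$. Its norm does not depend on the coordinate axes. We put $S_Lf=\sum_{l\le L}f_l$ and $\deg f=\sup\{l:f_l\ne0\}$, with $\deg0=0$. For a centered field $T$, (\ref{expansion}) is the Karhunen--Lo\`eve expansion, and $C_l=\mathbb{E}\|T_l\|^2/(2l+1)$ is the angular power spectrum.

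In \cite{legia}, Le Gia, Sloan, Womersley and Wang used a weighted sum of group norms to obtain sparse representations that preserve isotropy. In \cite{LC22}, Li and Chen replaced the group norms by their $p$th powers. In \cite{LC}, they applied this regularizer to inpainting, where one observes
\[
T^\circ=\mathcal{A}(T)+\Delta .
\]
Here $\Delta$ is noise and $\mathcal{A}$ is multiplication by the indicator of the observed region $\Gamma\subset\Sp$. In \cite{hamann}, Hamann, Le Gia, Sloan and Womersley studied linear reconstruction of a masked field whose degree is given in advance.

To state the model of \cite{LC}, fix $\eta>1$ and $0<p\le1$, and set
\[
\tau=\frac{\log\eta}{p},\qquad w_0=1,\qquad w_l=le^{\tau l}\quad(l\ge1),
\]
\[
\Phi(f)=\sum_{l=0}^\infty(w_l\|f_l\|)^p,\qquad N(f)=\Phi(f)^{1/p}.
\]
Thus $w_l^p=\eta^ll^p$ for $l\ge1$. With $\|\cdot\|_\Gamma$ the norm of $L_2(\Gamma)$ and $\rho>0$, the model is
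\begin{equation}\label{model}
\min\ \Phi(f)\qquad{\rm s.t.}\quad \|f-T^\circ\|_\Gamma\le\rho .
\end{equation}
For $p<1$ this is problem (1.6) of \cite{LC}, with tolerance $\varrho=\rho^2+\|T^\circ\|^2_{\Sp\setminus\Gamma}$. The function $\Phi$ is subadditive and lower semicontinuous, and
\begin{equation}\label{tail}
\sum_{l}w_l\|f_l\|\le N(f),\qquad \|f-S_Lf\|\le N(f)/w_{L+1}.
\end{equation}
Hence its sublevel sets are compact in $L_2(\Sp)$. Since polynomials are dense in $L_2(\Gamma)$, problem (\ref{model}) has a global minimizer.

The structural result of \cite[Section 2]{LC} is that (\ref{model}) reduces, for some finite $L$, to
\begin{equation}\label{finite}
\min\ \Phi(f)\qquad{\rm s.t.}\quad \|f-T^\circ\|_\Gamma\le\rho,\quad \deg f\le L .
\end{equation}
The penalty method and the error estimate of that paper rest on this reduction. Its proof bounds the nonzero groups of a scaled KKT point from below, in the manner of \cite{CXY}. The resulting $L$ depends on the unknown point and its multiplier, and the choice of $L$ is explored numerically in \cite[Section 6.1]{LC}.

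Finite support of minimizers is also known for sparse regularization in sequence spaces \cite{grasmair,lorenz}, and the size of the support is discussed in \cite{gerth}. For extrapolation from an interval, Demanet and Townsend \cite{DT} choose a least squares polynomial whose degree is logarithmic in the inverse noise level. In (\ref{model}) the degree is selected by the optimization problem itself. We know of no earlier result that determines it or describes its dependence on $\Gamma$.

We measure an instance of (\ref{model}) by a quantity that can be read off from any strictly feasible point.

\begin{definition}\label{def:L}
Let $R\ge1$. An instance $(T^\circ,\rho)$ of (\ref{model}) has \emph{Slater ratio at most $R$} if there is $f^\circ$ with
\[
s:=\rho-\|f^\circ-T^\circ\|_\Gamma>0\qquad\text{and}\qquad N(f^\circ)\le Rs .
\]
The \emph{truncation degree} $\cL(R)$ is the supremum of $\deg T^*$ over all global minimizers $T^*$ of all such instances.
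\end{definition}

Every instance has a finite Slater ratio. For example, if $\|\Delta\|_\Gamma\le\delta$, $\rho=2\delta$ and $\delta\le N(T)<\infty$, one can take $R=N(T)/\delta$. The number $\cL(R)$ is the least $L$ for which (\ref{model}) and (\ref{finite}) have the same global minimizers on all instances with Slater ratio at most $R$.

This paper establishes the following results.
\begin{itemize}
\item For every region $\Gamma$ with a cone condition, we prove the sharp law
\[
\lim_{R\to\infty}\frac{\cL(R)}{\log R}=\kappa ,
\]
where $\kappa=\kappa(\Gamma,\tau)\in(0,1/\tau]$ is defined in (\ref{kappa}). If $\Gamma$ contains a neighborhood of a great circle, we find $\cL(R)$ to within one for large $R$ (Theorems \ref{thm:upper} and \ref{thm:main}).
\item The law also describes typical data. For a Gaussian isotropic field with $C_l=e^{-2\tau l+o(l)}$ and noise level $\delta$, almost surely all global minimizers have degree $(\kappa+o(1))\log(1/\delta)$. Truncation at a smaller multiple of $\log(1/\delta)$ makes (\ref{finite}) infeasible or raises its value by a power of $1/\delta$ (Theorem \ref{thm:gauss}).
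\item We have $\kappa=1/\tau$ if and only if $\overline\Gamma$ contains a great circle. Otherwise, for small $\tau$, the gap is governed by the longest geodesic segment in $\overline\Gamma$. For small caps, $\kappa$ is an arbitrarily small fraction of $1/\tau$ (Theorems \ref{thm:geo} and \ref{thm:cap}).
\end{itemize}

The tools are classical. We use the relative extremal function and the two-constants theorem \cite{klimek}, the Grauert tube of the sphere (see \cite{zelditch}), and H\"ormander's $L_2$ estimate \cite{hormander}. The proofs connect them with (\ref{model}) in two ways. For the upper bound, we exchange a high group of a minimizer for a cheaper function that is almost equal to it on $\Gamma$. For the lower bound, we separate a high harmonic from all polynomials of lower degree by a high-order derivative along a rotation.

Section 2 introduces the extremal function. Section 3 determines the truncation degree, and Section 4 estimates $\kappa$. Section 5 treats the approximation error, and Section 6 concludes. Two facts on holomorphic functions are collected in Appendix A.

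\section{The extremal function of the observed region}

In this section, we define $\kappa$ and prove two estimates for later use. Unless stated otherwise, we assume the following cone condition. It holds for caps, belts and all closed regions with Lipschitz boundary.

\begin{assumption}\label{cone}
The set $\Gamma$ is nonempty and Borel. There is a nondegenerate closed spherical triangle $Q$ with a vertex $x_Q$ such that, for each $x\in\Gamma$, some rotation maps $x_Q$ to $x$ and $Q$ into $\Gamma$.
\end{assumption}

The letters $C,c$ denote positive constants that may change from line to line. They depend only on $\Gamma,\tau,p$ and on parameters fixed in the argument at hand.

For $z\in\mathbb{C}^3$ let $|z|$ be the Euclidean norm and $z\cdot z=z_1^2+z_2^2+z_3^2$. Each point of $X=\{z:z\cdot z=1\}$ has the form $z=x\cosh t+iy\sinh t$, with $x,y\in\mathbb{R}^3$ orthonormal and $t\ge0$. Then $|z|^2=\cosh2t$, and we set
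\[
V(z)=t,\qquad X_\tau=\{z\in X:V(z)<\tau\}.
\]
On a complexified great circle we have $V(x\cos\zeta+y\sin\zeta)=|{\rm Im}\,\zeta|$. A polynomial $q$ of degree $l$ restricts to a trigonometric polynomial of degree at most $l$ in $\zeta$. The maximum principle therefore gives $|q(z)|\le e^{lV(z)}\max_{\Sp}|q|$. By the addition theorem, $\max_{\Sp}|f_l|\le\sqrt{(2l+1)/4\pi}\,\|f_l\|$. Hence every $f$ with $N(f)<\infty$ extends holomorphically to $X_\tau$, and
\begin{equation}\label{growth}
|f_l(z)|\le\max\{1,l\}\,e^{lV(z)}\|f_l\|,\qquad \sup_{X_\tau}|f|\le N(f).
\end{equation}

Let $W(z)=z_1+iz_2$, so that $|W|\le e^V$. Given $z^0\in X$ with $V(z^0)=t$, we can rotate the axes so that
\begin{equation}\label{adapted}
z^0=(\cosh t,-i\sinh t,0),\qquad W(z^0)=e^t .
\end{equation}
We call such axes \emph{adapted} to $z^0$. In particular, the continuous function $V$ is the maximum of $\log|W|$ over all choices of axes, so it is plurisubharmonic.

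\begin{definition}
Let $\cU$ be the set of plurisubharmonic functions $u\le0$ on $X_\tau$ with $u\le-1$ on $\Gamma$. The \emph{relative extremal function} of $\Gamma$ and its \emph{maximal boundary slope} are
\begin{equation}\label{kappa}
U(z)=\sup_{u\in\cU}u(z),\qquad \kappa=\limsup_{V(z)\uparrow\tau}\frac{-U(z)}{\tau-V(z)} .
\end{equation}
\end{definition}

Since $V/\tau-1\in\cU$, we have $\kappa\le1/\tau$. Theorem \ref{thm:geo} will show that $\kappa>0$. Let $F$ be holomorphic on $X_\tau$ and $\Lambda\ge0$. Taking $u=\Lambda^{-1}\log|F|$ when $\Lambda>0$ gives the two-constants inequality
\begin{equation}\label{two}
\sup_{X_\tau}|F|\le1,\quad \sup_\Gamma|F|\le e^{-\Lambda}\qquad\Longrightarrow\qquad |F|\le e^{\Lambda U}\ \text{ on }X_\tau .
\end{equation}

The next two lemmas follow the standard route from a cone condition to H\"older and Markov estimates; compare \cite{PP}.

\begin{lemma}\label{lem:holder}
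We have $U\in\cU$, and $U(z)\le-1+C|z-x|^{1/2}$ for all $z\in X_\tau$ and $x\in\Gamma$. In particular, $U\le-1$ on $\overline\Gamma$.
\end{lemma}
\begin{proof}
Let $u\in\cU$. Rotations preserve $X_\tau$, so we may assume that $x=x_Q$ and $u\le-1$ on $Q$. Put $\Pi(Z)=Z/\sqrt{Z\cdot Z}$, with the principal root. Choose linearly independent real vectors $v_1,v_2\perp x_Q$ such that
\[
\psi(s_1,s_2)=\Pi(x_Q+s_1v_1+s_2v_2)
\]
maps $[0,1]^2$ into $Q$.

Let $G$ be the Green function of $\mathbb{C}\setminus[0,1]$ with pole at infinity, extended by zero to $[0,1]$. From $\cosh G(s)=|s|+|s-1|$ we get $G(s)\le2|s|^{1/2}$. For a small $a>0$, the map $\psi$ is holomorphic from $\{G<a\}^2$ into $X_\tau$. By the maximum principle, a subharmonic function $v\le0$ on $\{G<a\}$ with $v\le-A\le0$ on $[0,1]$ satisfies $v\le-A(1-G/a)$. Applying this in each variable gives
\[
u(\psi(s))\le-\Big(1-\frac{G(s_1)}a\Big)\Big(1-\frac{G(s_2)}a\Big)\le-1+C|s|^{1/2}.
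\]
The map $\psi$ is biholomorphic from a neighborhood of $0$ onto a neighborhood of $x_Q$ in $X$. Thus $u(z)\le-1+C|z-x|^{1/2}$ near $x$. As $u\le0$, this holds on all of $X_\tau$ after enlarging $C$.

The constant does not depend on $u$ or $x$. The upper semicontinuous regularization of $U$ is plurisubharmonic and obeys the same bound. It therefore belongs to $\cU$ and equals $U$.
\end{proof}

\begin{lemma}\label{lem:stab}
Let $\Lambda\ge1$, and let $F$ be holomorphic on $X_\tau$ with $|F|\le1$ and $\|F\|_\Gamma\le e^{-\Lambda}$. Then $|F|\le C\Lambda^2e^{\Lambda U}$ on $X_\tau$.
\end{lemma}
\begin{proof}
Put $m=\sup_\Gamma|F|$. It suffices to prove $m\le C\Lambda^2e^{-\Lambda}$ with $C\ge1$, since (\ref{two}) then applies to $F/(C\Lambda^2)$. We may assume that $m=e^{-\lambda}$ with $0\le\lambda\le\Lambda$.

Choose $x\in\Gamma$ with $|F(x)|\ge m/2$. By (\ref{two}) and Lemma \ref{lem:holder},
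\[
|F(x\cos\zeta+y\sin\zeta)|\le me^{C\lambda/\Lambda}\le Cm
\]
for all unit vectors $y\perp x$ and all complex $\zeta$ with $|\zeta|\le c\Lambda^{-2}$. By the Schwarz lemma, $|F|\ge m/4$ on a cap of radius $c\Lambda^{-2}$ about $x$, with a smaller $c$. By Assumption \ref{cone}, this cap meets $\Gamma$ in a set of area at least $c\Lambda^{-4}$. Hence $e^{-\Lambda}\ge\|F\|_\Gamma\ge cm\Lambda^{-2}$.
\end{proof}

\section{Truncation degree of problem (\ref{model})}

In this section, we first bound $\cL(R)$ from above and then prove a matching lower bound. After that we turn to Gaussian fields.

\subsection{Upper bounds}

We begin with a necessary condition for a group to be nonzero. It involves no multiplier. Feasibility is restored by moving towards a strictly feasible point, as in Robinson's error bound \cite{robinson}.

\begin{lemma}\label{lem:exchange}
Let $\Gamma$ be any measurable set, and let $T^*$ be a global minimizer of an instance with Slater ratio at most $R$. Suppose that $T^*_l\ne0$, and put $Y=T_l^*/\|T_l^*\|$. Then every polynomial $g$ satisfies
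\begin{equation}\label{exchange}
w_l^p\le N(g)^p+\big(R\,\|Y-g\|_\Gamma\big)^p .
\end{equation}
\end{lemma}
\begin{proof}
Take $f^\circ$ and $s$ from Definition \ref{def:L}, and set
\[
a=\|T_l^*\|,\qquad f=T^*-aY+ag,\qquad \varepsilon=a\|Y-g\|_\Gamma,\qquad t=\frac{\varepsilon}{s+\varepsilon}.
\]
The point $(1-t)f+tf^\circ$ is feasible, because its residual is at most $(1-t)(\rho+\varepsilon)+t(\rho-s)=\rho$. Therefore
\[
\Phi(T^*)\le\Phi(f)+t^p\Phi(f^\circ)\le\Phi(T^*)-a^pw_l^p+a^pN(g)^p+(R\varepsilon)^p,
\]
where the first inequality uses optimality and subadditivity, and the second uses $t\le\varepsilon/s$. Cancelling $\Phi(T^*)$ and dividing by $a^p$ gives (\ref{exchange}).
\end{proof}

The choice $g=0$ gives $w_l\le R$. The next lemma provides a choice that takes the mask into account.

\begin{lemma}\label{lem:approx}
Let $k>\kappa$. There is $c_1>0$ such that, for all sufficiently large $l$ and all $Y\in\cH_l$ with $\|Y\|=1$, some polynomial $g$ satisfies
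\[
N(g)\le e^{(\tau-c_1)l},\qquad \|Y-g\|_\Gamma\le e^{(\tau-c_1)l}e^{-l/k}.
\]
\end{lemma}
\begin{proof}
Fix $k_1\in(\kappa,k)$. By (\ref{kappa}), there is $b\in(0,\tau/3)$ such that $-U\le k_1(\tau-V)$ wherever $V\ge\tau-2b$. Put
\[
c_1=\frac b2\Big(1-\frac{k_1}k\Big),\qquad \Lambda=\frac lk,\qquad B=le^{(\tau-2c_1)l}.
\]
Let $\chi:X_\tau\to[0,1]$ be a smooth function of $|z|^2$ that equals $1$ for $V\le\tau-2b$ and $0$ for $V\ge\tau-b$.

Let $D\subset\mathbb{C}^3$ be the bounded pseudoconvex open set of Appendix A. We extend $U,V,Y,\chi$ from $X_\tau$ to $D$ by composition with the holomorphic retraction $\Pi:D\to X_\tau$. The form $\bar\partial\chi$ is bounded and vanishes unless $b\le\tau-V\le2b$. On that set, (\ref{growth}) gives
\[
|Y|e^{-\Lambda U}\le l\exp\big(\tau l-(l-k_1\Lambda)(\tau-V)\big)\le B .
\]
We apply Theorem \ref{thm:horm} with the weight $2\Lambda U$ to the closed form $\bar\partial(\chi Y)=Y\bar\partial\chi$. It yields $v$ with
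\begin{equation}\label{vbound}
\bar\partial v=\bar\partial(\chi Y),\qquad \|ve^{-\Lambda U}\|_{L_2(D)}\le CB .
\end{equation}
The function $F=\chi Y-v$ is holomorphic on $D$. Since $U\le0$ and $|\chi Y|\le le^{(\tau-b)l}\le B$, we have $\|F\|_{L_2(D)}\le CB$.

Let $x\in\Gamma$. For large $l$, the ball of radius $\Lambda^{-2}$ about $x$ in $\mathbb{C}^3$ lies in the part of $D$ where $\chi=1$. On this ball $v=Y-F$ is holomorphic, and $\Lambda U\le-\Lambda+C$ by Lemma \ref{lem:holder}. The mean value inequality and (\ref{vbound}) give
\[
|Y(x)-F(x)|\le C\Lambda^6e^{-\Lambda}B,\qquad x\in\Gamma .
\]

Finally, let $g=S_nF$ with $n=\lceil2\Lambda/\tau\rceil$. By Lemma \ref{lem:coef},
\[
N(g)\le C\Lambda^{5+1/p}B,\qquad \max_{\Sp}|F-g|\le CB\sum_{j>n}(j+1)^4e^{-\tau j}\le Ce^{-\Lambda}B .
\]
For large $l$, the factor $e^{c_1l}$ exceeds all the constants and powers of $l$ above. This gives both assertions.
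\end{proof}

For $R\ge1$ define
\[
L_0(R)=\max\{l:w_l\le R\}.
\]
As $R\to\infty$, we have $L_0(R)=\tau^{-1}(\log R-\log\log R)+O(1)$.

\begin{theorem}\label{thm:upper}
\begin{enumerate}
\item[(i)] For every measurable $\Gamma$ and every $R\ge1$, we have $\cL(R)\le L_0(R)$.
\item[(ii)] Under Assumption \ref{cone}, for each $k>\kappa$ there is $l_0=l_0(k,\Gamma,\tau,p)$ such that
\[
\cL(R)\le\max\{l_0,\,k\log R\}\qquad\text{for all }R\ge1 .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Part (i) is (\ref{exchange}) with $g=0$. For (ii), suppose that $T_l^*\ne0$, that $l\ge k\log R$, and that $l$ is large enough for Lemma \ref{lem:approx}. Lemmas \ref{lem:exchange} and \ref{lem:approx} give
\[
e^{p\tau l}\le w_l^p\le e^{p(\tau-c_1)l}\big(1+(Re^{-l/k})^p\big)\le2e^{p(\tau-c_1)l}.
\]
Hence $l\le(\log2)/(pc_1)$, which proves (ii).
\end{proof}

\subsection{Lower bounds and the sharp law}

For given axes and $l\ge1$, consider the real spherical harmonic
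\[
B_l(z)=\tfrac12e^{-\tau l}\big((z_1+iz_2)^l+(z_1-iz_2)^l\big)\in\cH_l .
\]
It satisfies $|B_l|\le1$ on $X_\tau$ and $\|B_l\|\le\sqrt{4\pi}\,e^{-\tau l}$. We show that, for suitable axes, no polynomial of lower degree and moderate cost is close to it on $\Gamma$.

\begin{lemma}\label{lem:lower}
Let $0<k<\kappa$. There are axes, a number $k_1>k$ and a number $c_0>0$ with the following property. If $\Lambda$ is sufficiently large and $l=\lceil k_1\Lambda\rceil$, then no polynomial $q$ satisfies
\begin{equation}\label{impossible}
\deg q\le k\Lambda,\qquad N(q)\le e^{c_0\Lambda},\qquad \|B_l-q\|_\Gamma\le e^{-(1-c_0)\Lambda}.
\end{equation}
\end{lemma}
\begin{proof}
We first fix the constants. Choose $k<k_1<k_2<\kappa$ and $\epsilon>0$ with
\begin{equation}\label{choice}
(1-3\epsilon)k_2>k_1 .
\end{equation}
Let $O_\zeta$ be the rotation about the third axis through the complex angle $\zeta$. It preserves $X$, and $|O_\zeta x-x|\le e^{|\zeta|}-1$ for $x\in\Sp$. By Lemma \ref{lem:holder} there is $r>0$, independent of the axes, such that
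\begin{equation}\label{rot}
O_\zeta x\in X_\tau\quad\text{and}\quad U(O_\zeta x)\le-1+\epsilon\qquad\text{for }x\in\Gamma,\ |\zeta|\le r .
\end{equation}
Put $\gamma=r\log(k_1/k)$ and $c_0=\min\{\epsilon,\gamma k_1/2\}$. By (\ref{kappa}), there is $z^0\in X_\tau$ with
\[
b:=\tau-V(z^0)<\gamma/2,\qquad U(z^0)\le-k_2b .
\]
We take axes adapted to $z^0$. By (\ref{adapted}),
\begin{equation}\label{peak}
B_l(z^0)=e^{-\tau l}\cosh\big(l(\tau-b)\big)\ge\tfrac12e^{-bl}.
\end{equation}

Suppose that $q$ satisfies (\ref{impossible}), and let $h=B_l-q$. Lemma \ref{lem:stab} applies to $h/(2e^{c_0\Lambda})$. Together with (\ref{rot}), it gives for large $\Lambda$
\begin{equation}\label{hsmall}
|h(O_\zeta x)|\le C\Lambda^2e^{c_0\Lambda}e^{-(1-\epsilon)\Lambda}\le e^{-(1-3\epsilon)\Lambda},\qquad x\in\Gamma,\ |\zeta|\le r .
\end{equation}
Let $n$ be the largest even integer with $n\le rl$, and define
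\[
Jf(z)=(il)^{-n}\frac{d^n}{d\zeta^n}f(O_\zeta z)\Big|_{\zeta=0}.
\]
Then $JY_{j,m}=(m/l)^nY_{j,m}$. Since $n$ is even, $JB_l=B_l$. Every harmonic that occurs in $q$ has $|m|/l\le k/k_1$. Hence
\begin{equation}\label{Jq}
\sup_{X_\tau}|Jq|\le N(Jq)\le(k/k_1)^{rl-2}e^{c_0\Lambda}\le Ce^{-\gamma l/2},
\end{equation}
where the last inequality uses $c_0\Lambda\le\gamma l/2$. In particular, $Jh=B_l-Jq$ is bounded by $2$ on $X_\tau$ for large $\Lambda$.

On $\Gamma$, Cauchy's estimate, (\ref{hsmall}) and $n!\le(rl)^n$ give $|Jh|\le e^{-(1-3\epsilon)\Lambda}$. Applying (\ref{two}) to $Jh/2$, we obtain
\[
|Jh(z^0)|\le2e^{-(1-3\epsilon)k_2b\Lambda}.
\]
On the other hand, (\ref{peak}), (\ref{Jq}) and $b<\gamma/2$ give for large $\Lambda$
\[
|Jh(z^0)|\ge\tfrac12e^{-bl}-Ce^{-\gamma l/2}\ge\tfrac14e^{-b}e^{-k_1b\Lambda}.
\]
By (\ref{choice}), these two bounds are incompatible for large $\Lambda$.
\end{proof}

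We can now prove the main theorem.

\begin{theorem}\label{thm:main}
\begin{enumerate}
\item[(i)] Under Assumption \ref{cone}, $\displaystyle\lim_{R\to\infty}\cL(R)/\log R=\kappa$.
\item[(ii)] If a measurable set $\Gamma$ contains a neighborhood of a great circle, then $L_0(R)-1\le\cL(R)\le L_0(R)$ for all sufficiently large $R$.
\end{enumerate}
\end{theorem}
\begin{proof}
The upper bounds are given by Theorem \ref{thm:upper}.

(i) Let $0<k<\kappa$ and $\Lambda=\log R$, and take the axes, $c_0$ and $l$ from Lemma \ref{lem:lower}. Consider the instance
\[
T^\circ=\mathcal{A}(B_l),\qquad \rho=\sqrt{4\pi}\,l/R .
\]
Since $N(B_l)\le\sqrt{4\pi}\,l$, the choice $f^\circ=B_l$ shows that its Slater ratio is at most $R$. For large $R$, a global minimizer $T^*$ satisfies $N(T^*)\le N(B_l)\le e^{c_0\Lambda}$ and $\|B_l-T^*\|_\Gamma\le\rho\le e^{-(1-c_0)\Lambda}$. Lemma \ref{lem:lower} gives $\deg T^*>k\log R$.

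(ii) Choose axes such that $\Gamma$ contains a belt $\Gamma_0=\{|x_3|\le a\}$ with $a>0$. Let $l=L_0(R)-1$ and $Y=B_l/\|B_l\|$, and take $T^\circ=\mathcal{A}(Y)$ and $\rho=e^{-\tau}$. With $f^\circ=Y$, the Slater ratio is at most $e^\tau w_l\le w_{l+1}\le R$.

The function $Y$ is a multiple of $(1-x_3^2)^{l/2}\cos l\phi$, where $\phi$ is the longitude. Thus $\|Y\|_{\Gamma_0}\to1$ as $l\to\infty$. Integration in $\phi$ shows that every $q$ with $\deg q<l$ is orthogonal to $Y$ in $L_2(\Gamma_0)$. For large $R$ we get $\|q-Y\|_\Gamma\ge\|Y\|_{\Gamma_0}>\rho$, so $q$ is infeasible. Hence $\cL(R)\ge l$.
\end{proof}

In \cite{LC}, the set $\Gamma$ is only required to have an interior point. In that generality, the proof of (i) can use Lemma \ref{lem:lower} for a cap inside $\Gamma$. With Theorem \ref{thm:upper}(i), this shows that $\cL(R)$ still has exact order $\log R$.

No bound of this kind can cover all scaled KKT points. These are the feasible points that satisfy the KKT conditions with respect to their nonzero groups \cite[Definition 1]{LC}. To see this, let $\Sp\setminus\Gamma$ have positive area and let $\rho<\|T^\circ\|_\Gamma$. A nonzero polynomial cannot vanish on a set of positive area, so for each $n$ the spaces $\cH_l$, $l\ge n$, span a dense subspace of $L_2(\Gamma)$. Some finite sum of these spaces therefore contains a feasible point. Let $f\ne0$ minimize $\Phi$ over the feasible points of that sum. Exclude the countably many $\rho$ that equal the $L_2(\Gamma)$ distance from $T^\circ$ to a finite sum of spaces $\cH_l$. Then Slater's condition holds on the nonzero groups of $f$, and $f$ is a scaled KKT point of degree at least $n$.

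\subsection{Gaussian isotropic fields}

The instances used for Theorem \ref{thm:main} change with $R$. We now show that a single typical realization has the same behavior at all small noise levels.

\begin{theorem}\label{thm:gauss}
Let $T$ be a centered real Gaussian isotropic field with $\lim_{l\to\infty}l^{-1}\log C_l=-2\tau$. For $\delta>0$, consider (\ref{model}) with $\rho=2\delta$ and any $T^\circ$ such that $\|T^\circ-T\|_\Gamma\le\delta$. The following statements hold almost surely, uniformly in $T^\circ$ and in the global minimizer $T^*$.
\begin{enumerate}
\item[(i)] As $\delta\to0$, we have $\deg T^*=(\kappa+o(1))\log(1/\delta)$ and $N(T^*)\le\delta^{-o(1)}$.
\item[(ii)] For each $k\in(0,\kappa)$ there is $c>0$ such that, for all sufficiently small $\delta$, every feasible $f$ with $\deg f\le k\log(1/\delta)$ has $N(f)\ge\delta^{-c}$.
\end{enumerate}
\end{theorem}
\begin{proof}
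By Markov's inequality and the Borel--Cantelli lemma, almost surely $\|T_l\|^2\le l^2(2l+1)C_l$ for all large $l$. Thus $\|T_l\|\le e^{-\tau l+o(l)}$. Let $f^\circ=S_nT$ with $n=\lceil2\tau^{-1}\log(1/\delta)\rceil$. Then $N(f^\circ)\le\delta^{-o(1)}$, and $\|T-f^\circ\|\le\delta/2$ for small $\delta$. Hence $f^\circ$ is feasible with slack at least $\delta/2$. It follows that $N(T^*)\le\delta^{-o(1)}$ and that the Slater ratio is at most $\delta^{-1-o(1)}$. Theorem \ref{thm:upper} gives the upper bound for $\deg T^*$. The lower bound follows from (ii), which it suffices to prove for rational $k$.

Fix $k'\in(k,\kappa)$. Apply Lemma \ref{lem:lower} with $k'$ in place of $k$ and with $\Lambda=j\in\mathbb{N}$, so that $l=\lceil k_1j\rceil$. Let $E_j$ be the event that some polynomial $q$ satisfies
\[
\deg q\le k'j,\qquad N(q)\le e^{c_0j/2},\qquad \|T-q\|_\Gamma\le3e^{-j}.
\]
It is measurable, since the first two conditions define a compact set. As $B_l$ is a real eigenfunction of the covariance operator of $T$, we can write
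\[
T=\xi a_jB_l+T',\qquad a_j=\sqrt{C_l}/\|B_l\|\ge e^{-o(j)},
\]
where $\xi$ is standard normal and independent of $T'$.

Fix $T'$. Suppose that $E_j$ occurs for two values $\xi_1,\xi_2$ with $|\xi_1-\xi_2|\ge j^{-2}$, with polynomials $q^{(1)},q^{(2)}$. Then $q=(q^{(1)}-q^{(2)})/((\xi_1-\xi_2)a_j)$ satisfies
\[
\deg q\le k'j,\qquad N(q)\le e^{c_0j/2+o(j)},\qquad \|B_l-q\|_\Gamma\le e^{-j+o(j)},
\]
where the terms $o(j)$ are deterministic. For large $j$ this contradicts Lemma \ref{lem:lower}. Thus, given $T'$, the values of $\xi$ for which $E_j$ occurs lie in an interval of length $j^{-2}$. Hence $\mathbb{P}(E_j)\le j^{-2}$ for large $j$, and almost surely only finitely many $E_j$ occur.

Now let $\delta$ be small and $j=\lfloor\log(1/\delta)\rfloor$. A feasible $f$ with $\deg f\le k\log(1/\delta)$ satisfies $\deg f\le k'j$ and $\|T-f\|_\Gamma\le3\delta\le3e^{-j}$. Since $E_j$ does not occur, $N(f)>e^{c_0j/2}\ge\delta^{-c_0/3}$.
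\end{proof}

\section{Dependence on the observed region}

In this section, we estimate $\kappa$ in geometric terms. Let $d_\Gamma\in(0,\infty]$ be the supremum of the lengths of geodesic paths contained in $\overline\Gamma$. It is infinite exactly when $\overline\Gamma$ contains a great circle. Thus $d_\Gamma<\infty$ means that every geodesic enters the interior of the mask. This is the geometric control condition known from the damping of waves \cite{RT}.

\begin{theorem}\label{thm:geo}
We have
\begin{equation}\label{arc}
\tanh\frac{\pi d_\Gamma}{4\tau}\le\tau\kappa\le1,
\end{equation}
and $\tau\kappa=1$ if and only if $\overline\Gamma$ contains a great circle. If $d_\Gamma<\infty$, then
\begin{equation}\label{smalltau}
\lim_{\tau\downarrow0}\ \tau\log\big(1-\tau\kappa(\Gamma,\tau)\big)=-\frac{\pi d_\Gamma}2 .
\end{equation}
\end{theorem}
\begin{proof}
In the strip $0<{\rm Im}\,\zeta<\tau$, the harmonic measure at $it$ of an interval $I\subset\mathbb{R}$ is
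\[
\mu_t(I)=\frac1{2\tau}\int_I\frac{\sin(\pi t/\tau)}{\cosh(\pi\phi/\tau)-\cos(\pi t/\tau)}\,d\phi .
\]
The density is even and decreases in $|\phi|$. Moreover,
\begin{equation}\label{slope}
\lim_{t\uparrow\tau}\frac{\tau\,\mu_t([\phi_1,\phi_2])}{\tau-t}=\frac12\Big(\tanh\frac{\pi\phi_2}{2\tau}-\tanh\frac{\pi\phi_1}{2\tau}\Big).
\end{equation}

Suppose that $x\cos\phi+y\sin\phi\in\overline\Gamma$ for $|\phi|\le d/2$, with $x,y$ orthonormal. The function $U(x\cos\zeta+y\sin\zeta)$ is subharmonic and nonpositive for $|{\rm Im}\,\zeta|<\tau$, and it is at most $-1$ on $[-d/2,d/2]$. Its value at $it$ is therefore at most $-\mu_t([-d/2,d/2])$. By (\ref{slope}), $\tau\kappa\ge\tanh(\pi d/4\tau)$. Letting $d\uparrow d_\Gamma$ proves (\ref{arc}). In particular, $\tau\kappa=1$ when $d_\Gamma=\infty$.

Now let $d_\Gamma<d<\infty$. By compactness there is $r\in(0,\pi/2)$, independent of $\tau$, such that every geodesic path of length $d$ contains a point at geodesic distance at least $2r$ from $\Gamma$. Take any $z^0\in X_\tau$ with $t=V(z^0)>0$, and use axes adapted to it. There is $\phi_0\in[-d/2,d/2]$ such that $(\cos\phi_0,\sin\phi_0,0)$ has distance at least $2r$ from $\Gamma$. This means that ${\rm Re}(e^{-i\phi_0}W)\le\cos2r$ on $\Gamma$.

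On the disc $|\lambda|\le e^\tau$, consider the subharmonic function
\[
v(\lambda)=\frac{\max\{{\rm Re}(e^{-i\phi_0}\lambda)-\cos2r,\ 0\}}{e^\tau-\cos2r}\in[0,1].
\]
Let $u=v$ for $|\lambda|\le1$. On $1<|\lambda|<e^\tau$, let $u$ be harmonic, with boundary values $v$ on the inner circle and $1$ on the outer circle. The maximum principle gives $v\le u\le1$, so $u$ is subharmonic in the open disc. Since $u\circ W=0$ on $\Gamma$, we have $u\circ W-1\in\cU$.

For $|\phi-\phi_0|\le r$ we have $v(e^{i\phi})\ge a$, where $a=(\cos r-\cos2r)/(e^\tau-\cos2r)>0$. Lifting the annulus to the strip, we obtain
\[
U(z^0)+1\ge u(e^t)\ge\frac t\tau+a\,\mu_t([\phi_0-r,\phi_0+r])\ge\frac t\tau+a\,\mu_t([d/2,d/2+r]).
\]
The right side depends on $z^0$ only through $t$. By (\ref{slope}),
\begin{equation}\label{gap}
1-\tau\kappa\ge\frac a2\Big(\tanh\frac{\pi(d+2r)}{4\tau}-\tanh\frac{\pi d}{4\tau}\Big)>0 .
\end{equation}
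This settles the equality case.

As $\tau\downarrow0$, the number $a$ has a positive limit, and the lower bound in (\ref{gap}) is asymptotic to $ae^{-\pi d/2\tau}$. Also, (\ref{arc}) gives $1-\tau\kappa\le2e^{-\pi d_\Gamma/2\tau}$. Letting $d\downarrow d_\Gamma$ yields (\ref{smalltau}).
\end{proof}

Thus the mask has little influence on $\kappa$ when $\tau$ is small compared with $d_\Gamma$. For caps we can also describe the opposite regime, which includes the limit $p\downarrow0$ at fixed $\eta$.

\begin{theorem}\label{thm:cap}
Let $\Gamma$ be a closed cap, no larger than a hemisphere, whose boundary circle has Euclidean radius $a\in(0,1]$. If $a<2\sinh\tau$, then
\[
\tanh\frac\tau2\,\log\frac{2\sinh\tau}a\ \le\ \frac1\kappa\ \le\ \tau+\log\frac1a .
\]
In particular, $1/\kappa=\tau+\log(1/a)+O(\tau e^{-\tau})$ as $\tau\to\infty$ with $a$ fixed. For fixed $\tau$, the constant $\kappa$ has order $1/\log(1/a)$ as $a\to0$.
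\end{theorem}
\begin{proof}
Write $\Gamma=\{x_3\ge\sqrt{1-a^2}\}$, and complexify its boundary as $z(\zeta)=(a\cos\zeta,a\sin\zeta,\sqrt{1-a^2})$. For $s={\rm Im}\,\zeta\ge0$ we have $\sinh V(z(\zeta))=a\sinh s$, and hence $ds/dV\ge1$. Define $s_\tau$ by $a\sinh s_\tau=\sinh\tau$. Then $s_\tau\le\tau+\log(1/a)$. The maximum principle on $0<s<s_\tau$ gives
\[
-U(z(\zeta))\ge\frac{s_\tau-s}{s_\tau}\ge\frac{\tau-V(z(\zeta))}{s_\tau}.
\]
Thus $\kappa\ge1/s_\tau$, which proves the right inequality.

The cap lies in the Euclidean ball of radius $a$ about the center $x^0$ of its boundary circle. Let $z^0\in X_\tau$ with $t=V(z^0)>0$, and pass to axes adapted to $z^0$. Put $\lambda_0=W(x^0)$, so that $|\lambda_0|\le1$. The M\"obius map
\[
\varphi(\lambda)=\frac{e^\tau(\lambda-\lambda_0)}{e^{2\tau}-\bar\lambda_0\lambda}
\]
sends the disc $|\lambda|<e^\tau$ onto the unit disc, and $|\varphi\circ W|\le a/(2\sinh\tau)$ on $\Gamma$. Hence $\log|\varphi\circ W|/\log(2\sinh\tau/a)$ belongs to $\cU$. Moreover,
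\[
|\varphi(e^t)|\ge\frac{e^{t-\tau}-e^{-\tau}}{1-e^{t-2\tau}}=\frac{\sinh(t/2)}{\sinh(\tau-t/2)}.
\]
At $t=\tau$, the logarithm of the last expression has value $0$ and derivative $\coth(\tau/2)$. Therefore $\kappa\le\coth(\tau/2)/\log(2\sinh\tau/a)$.
\end{proof}

\section{Approximation error}

In \cite[Section 5]{LC}, Li and Chen bound the excess residual of the truncated inpainted field by any given $\epsilon$, for an unspecified degree $L$. In this section, we give rates for global minimizers under a moment condition on $T$. We also record the error on the whole sphere. That bound is a direct use of the two-constants inequality; see \cite{DT,GH,trefethen} for such power laws in one variable.

We write $\|f\|_{L_2(\Omega\times\Sp)}^2=\mathbb{E}\|f\|^2$ and put $\theta=-\max_{\Sp}U$. Since $X_\tau$ is connected, the maximum principle gives $0<\theta\le1$.

\begin{theorem}\label{thm:error}
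Suppose that $M^2=\mathbb{E}[N(T)^2]\in(0,\infty)$ and that $\|\Delta\|_\Gamma\le\delta$ almost surely. Let $T^*$ be a measurable choice of global minimizer of (\ref{model}) with $\rho=2\delta$.
\begin{enumerate}
\item[(i)] For every $L$, we have $\|T^*-S_LT^*\|_{L_2(\Omega\times\Sp)}\le M/w_{L+1}$. If $k>\kappa$ and $L\ge l_0$, with $l_0$ as in Theorem \ref{thm:upper}, then
\[
\mathbb{P}(S_LT^*\ne T^*)\le(M/\delta)^2e^{-2L/k}.
\]
\item[(ii)] We have $\|T^*-T\|_{L_2(\Omega\times\Sp)}\le CM^{1-\theta}\delta^\theta\log^2(e+M/\delta)$.
\end{enumerate}
\end{theorem}
\begin{proof}
The field $T$ is feasible with slack at least $\delta$. Hence $N(T^*)\le N(T)$, and the Slater ratio is at most $\max\{1,N(T)/\delta\}$.

(i) The first bound follows from (\ref{tail}). If $\deg T^*>L\ge l_0$, then Theorem \ref{thm:upper} gives $N(T)>\delta e^{L/k}$. Markov's inequality gives the second bound.

(ii) Let $f$ be feasible, with $K=\max\{N(f),N(T)\}<\infty$. Then $|f-T|\le2K$ on $X_\tau$ and $\|f-T\|_\Gamma\le3\delta$. If $K\ge e\delta$, we apply Lemma \ref{lem:stab} to $(f-T)/(3K)$ with $\Lambda=\log(K/\delta)$ and obtain
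\begin{equation}\label{path}
\max_{\Sp}|f-T|\le CK^{1-\theta}\delta^\theta\log^2(e+K/\delta).
\end{equation}
If $K<e\delta$, then (\ref{path}) follows from $|f-T|\le2K$.

Take $f=T^*$, so that $K=N(T)$, and put $s=K/M$. We have
\[
\log(e+K/\delta)\le\big(1+\log(1+s)\big)\log(e+M/\delta),\qquad s^{1-\theta}\big(1+\log(1+s)\big)^2\le C(1+s).
\]
Since $\mathbb{E}s^2=1$, squaring (\ref{path}) and taking expectations proves (ii).
\end{proof}

Inequality (\ref{path}) uses only feasibility. It therefore applies to every scaled KKT point, in terms of its objective value.

\section{Conclusion}

We have determined the degree at which the group sparse inpainting problem (\ref{model}) becomes equivalent to its truncation (\ref{finite}). In the worst case this degree is $(\kappa+o(1))\log R$, where $R$ bounds the Slater ratio and $\kappa$ is the boundary slope (\ref{kappa}). Gaussian isotropic fields with $C_l=e^{-2\tau l+o(l)}$ attain this value almost surely. The constant $\kappa$ depends on $p$ and $\eta$ only through $\tau$, and it is smaller than $1/\tau$ exactly when every great circle enters the interior of the mask. The upper bounds hold for all square-integrable data. We have not determined the almost sure degree for spectra with other rates of decay.

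\appendix
\section*{Appendix A.\ Holomorphic functions near the complex sphere}

This appendix supplies the two results used in Lemma \ref{lem:approx}. With $\Pi(Z)=Z/\sqrt{Z\cdot Z}$, define
\[
D=\big\{Z\in\mathbb{C}^3:\ |Z\cdot Z-1|<\tfrac12,\ \ |\Pi(Z)|^2<\cosh2\tau\big\}.
\]
This is a sublevel set of a continuous plurisubharmonic function on the pseudoconvex open set $\{|Z\cdot Z-1|<\frac12\}$. Hence $D$ is pseudoconvex, and it is clearly bounded. The map $\Pi:D\to X_\tau$ is holomorphic, has bounded derivatives, and is the identity on $X_\tau$.

The following is \cite[Theorem 4.4.2]{hormander} for $(0,1)$-forms. Since $D$ is bounded, the factor $(1+|Z|^2)^{-2}$ only affects constants.

\begin{theorem}[H\"ormander]\label{thm:horm}
Let $\varphi$ be plurisubharmonic on a pseudoconvex open set $D\subset\mathbb{C}^n$. Let $g$ be a $(0,1)$-form with $\bar\partial g=0$ and $\int_D|g|^2e^{-\varphi}<\infty$. Then there is a locally square-integrable $v$ with $\bar\partial v=g$ and
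\[
\int_D|v|^2e^{-\varphi}(1+|Z|^2)^{-2}\le\int_D|g|^2e^{-\varphi},
\]
where the integrals are taken with respect to Lebesgue measure.
\end{theorem}

\begin{lemma}\label{lem:coef}
If $F$ is holomorphic on $D$, then the groups of its restriction to $\Sp$ satisfy
\[
\max_{\Sp}|F_l|\le C(l+1)^4e^{-\tau l}\|F\|_{L_2(D)},\qquad l\ge0 .
\]
\end{lemma}
\begin{proof}
We may assume that $\|F\|_{L_2(D)}=1$. For $0\le t<\tau$ we have $\cosh2\tau-\cosh2t\ge2\tau(\tau-t)$. Hence $D$ contains the ball of radius $c(\tau-t)$ about each $z\in X$ with $V(z)\le t$. The mean value inequality gives $|F(z)|\le C(\tau-t)^{-3}$ at these points.

Fix $x\in\Sp$, and let $G(\zeta)$ be the average of $F(x\cos\zeta+y\sin\zeta)$ over the unit vectors $y\perp x$. This function is even, $2\pi$-periodic and holomorphic for $|{\rm Im}\,\zeta|<\tau$. Thus
\[
G(\zeta)=\sum_{j\ge0}a_j\cos j\zeta,\qquad |a_j|\le C(\tau-t)^{-3}e^{-jt}.
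\]
With $P_l$ the Legendre polynomial, the addition theorem gives
\[
F_l(x)=\frac{2l+1}2\int_0^\pi G(\zeta)P_l(\cos\zeta)\sin\zeta\,d\zeta .
\]
The terms with $j<l$ vanish, because $\cos j\zeta$ is a polynomial of degree $j$ in $\cos\zeta$. Since $|P_l|\le1$ on $[-1,1]$, we obtain $|F_l(x)|\le(2l+1)\sum_{j\ge l}|a_j|$. The choice $t=\tau-\tau/(l+2)$ gives the stated bound.
\end{proof}

\end{document}
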